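\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Aug}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nA}{\overline{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Linear Probe Guarantee\\ for Spectral Contrastive Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning produces features on which linear classifiers perform well. HaoChen, Wei, Gaidon and Ma explained this by proving that a $k$-dimensional minimizer of the spectral contrastive loss has linear probe error $O(\alpha\log k/\rho_{\lfloor k/2\rfloor}^2)$. Here $\alpha$ is the error of recovering a label from an augmentation, and $\rho_t$ is the conductance of the sparsest $t$-partition of the augmentation graph. Their proof imports its hardest step, the higher-order Cheeger inequality. We prove the same bound from scratch in about two pages, including that inequality. We partition the data by correlated sampling from Gaussians, so that the probability that two points share a cell has an exact formula. Few cells can contain a sparse cut, and by Cauchy--Schwarz these cells miss a constant fraction of the spectral mass. No dimension reduction is needed, and no cell has to be merged with others or discarded for being too large.
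\end{abstract}

\section{Introduction}

Contrastive methods learn from unlabeled data by giving similar representations to two augmentations of one input, and a linear classifier trained on the result is often very accurate \citep{chen2020}. Early theory accounted for this when the two views are independent given the class \citep{arora2019}. \citet{haochen2021} removed that assumption. They introduced the \emph{augmentation graph} and the \emph{spectral contrastive loss}, and their main result (Theorem~3.8 there) bounds the linear probe error of a $k$-dimensional minimizer by $\widetilde O(\alpha/\rho_{\lfloor k/2\rfloor}^2)$. The factor hidden in their bound is a single $\log k$.

Although the statement is simple, its full proof is long. Linear algebra bounds the error by $O(\alpha/\lambda_{k+1})$, where $\lambda_{k+1}$ is a Laplacian eigenvalue. The difficulty is to pass from $\lambda_{k+1}$ to $\rho_{\lfloor k/2\rfloor}$, and for this \citet{haochen2021} cite the higher-order Cheeger inequality of \citet{louis2014}. Proofs of that inequality cut a spectral embedding into random cells and look for a sparse cut inside each. Much of their effort goes into making sure that individual cells do not carry too much mass.

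This paper gives a complete proof that never controls an individual cell. The main idea is to use a random partition of unit vectors for which
\begin{equation}\label{eq:intro}
\Pr[u\text{ and }u'\text{ share a cell}]\le (u^\top u')^2+\text{a negligible term}.
\end{equation}
The right side is the negative-pair term of the spectral contrastive loss, and its average over a spectral embedding is known exactly. So \eqref{eq:intro} bounds the sum of the squared masses of all cells. This one sum is enough, because only a few cells can contain a sparse cut.

In summary: 1) we obtain \eqref{eq:intro} from an exact formula involving one standard normal variable, 2) we deduce the higher-order Cheeger inequality for partitions by a single count, and 3) we recover the theorem of \citet{haochen2021} at full strength, with the same logarithmic factor. These theorems are known, and the contribution is the proof. Beyond elementary probability, it uses only the spectral theorem for symmetric matrices.

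\section{Additional related works}

\noindent\textbf{Theoretical works on spectral contrastive learning.}
Later analyses study restricted function classes \citep{saunshi2022}, transfer between domains \citep{haochen2022}, and the minimax optimality of eigenfunction features \citep{johnson2023}. They develop the linear-algebraic side of the theory. For that side (Theorem~\ref{thm:probe}) we follow the argument of \citet{haochen2021}, except that we use the feature-averaging head of \citet{haochen2022}, which avoids inverting eigenvalues.

\medskip
\noindent\textbf{Proofs of higher-order Cheeger inequalities.}
\citet{lee2014} project the embedding to $O(\log k)$ dimensions, show that its mass remains spread out, apply the random-ball partition of \citet{charikar1998}, and group the cells by mass. \citet{louis2014} sample the orthogonal separators of \citet{chlamtac2006}, discard the heavy ones, show that little is lost, and remove overlaps. \citet{louis2012} assign each point to the best of $k$ Gaussian directions. Their analysis uses Gaussian maxima and a Hermite expansion, and yields $ck$ disjoint sets for a small constant $c$, which does not reach $\rho_{\lfloor k/2\rfloor}$.

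Recently \citet{li2026} proved a stronger inequality, with exactly $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$. The partition step of that proof (Lemmas~4.1 and~4.2) is the most economical earlier one that we know. It combines a Gaussian projection, random balls, a $\chi^2$ tail bound, and a test on the Gram matrix of each cell. For our purpose, Lemma~\ref{lem:hash} and the two lines \eqref{eq:second} and \eqref{eq:marked} take the place of that step. Li also builds on a book manuscript of \citet{lau2026}, which we have not consulted, and reports that Lau found the sharp bound independently.

\medskip
\noindent\textbf{Sources of our techniques.}
Partitioning by direction and thresholding by norm, as in Step~2 of Appendix~\ref{app:cheeger}, is due to \citet{lee2014} and \citet{louis2012}. \citet[Lemma~5.1]{li2026} also uses it to bound the mass lying outside sparse cuts. Lemma~\ref{lem:few} is the completion argument of \citet[Section~3]{louis2014} in contrapositive form. Correlated sampling goes back to \citet{broder1997} and \citet{kleinberg2002}, and \citet{barak2008} applied it to shifted Gaussians to round unique games. The closest precedent for \eqref{eq:intro} is the second-moment estimate of \citet[Lemma~3.17 in the arXiv version]{louis2012}, which loses a constant factor. What we add is the observation that Gaussian correlated sampling gives \eqref{eq:intro} with coefficient one, and that Cauchy--Schwarz over the cells containing sparse cuts then finishes the count.

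\section{Spectral contrastive learning on population data}\label{sec:setup}

We work in the setting of \citet[Section~3]{haochen2021}. A random natural datapoint $\bar x$ has a label $y(\bar x)\in[r]$ and a distribution $\Aug(\cdot|\bar x)$ of augmentations. The set $\X$ of augmentations that occur with positive probability has finite size $N$, and no bound depends on $N$. A \emph{positive pair} $(x,x^+)$ consists of two independent augmentations of the same random $\bar x$. A \emph{negative pair} $(x,x^-)$ consists of augmentations of two independent datapoints. The spectral contrastive loss of $f:\X\to\R^k$ is
\[
\Loss(f)=-2\,\E\big[f(x)^\top f(x^+)\big]+\E\big[(f(x)^\top f(x^-))^2\big].
\]

A linear head $B\in\R^{k\times r}$ labels an augmentation by $g_{f,B}(x)=\argmax_i\,(B^\top f(x))_i$. It labels $\bar x$ by the most likely value of $g_{f,B}(x)$ under $x\sim\Aug(\cdot|\bar x)$. Ties are broken arbitrarily. The \emph{linear probe error} $\Err(f)$ is the minimum over $B$ of the probability that $\bar x$ is mislabeled.

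\subsection{Augmentation graph and its spectrum}

The augmentation graph has vertex set $\X$ and weights $w_{xx'}=\E_{\bar x}[\Aug(x|\bar x)\Aug(x'|\bar x)]$. These form the law of a positive pair, whose marginal is $w_x=\sum_{x'}w_{xx'}$. The normalized adjacency matrix $\nA$ has entries $w_{xx'}/\sqrt{w_xw_{x'}}$, and the Laplacian is $L=I-\nA$. The \emph{matrix of} a function $h:\X\to\R^d$ is the matrix $H$ with rows $\sqrt{w_x}\,h(x)^\top$. It satisfies
\begin{equation}\label{eq:dirichlet}
\Tr(H^\top LH)=\E\norm{h(x)}^2-\E\big[h(x)^\top h(x^+)\big]=\tfrac12\,\E\norm{h(x)-h(x^+)}^2 .
\end{equation}
Thus $L\succeq0$, and the unit vector $(\sqrt{w_x})_x$ lies in its kernel. Also $\nA\succeq0$, because $(w_{xx'})$ is an average of matrices of the form $vv^\top$. The eigenvalues of $L$ are therefore $0=\lambda_1\le\dots\le\lambda_N\le1$. We put $\lambda_i=1$ for $i>N$. Logarithms are natural.

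\subsection{Assumptions and the main guarantee}

For $S\subseteq\X$, write $w(S)=\sum_{x\in S}w_x$ and $\partial(S)=\sum_{x\in S,\,x'\notin S}w_{xx'}$.

\begin{definition}[Sparsest $t$-partition]
The conductance of a nonempty set $S$ is $\partial(S)/w(S)$. For $2\le t\le N$, let $\rho_t$ be the minimum, over partitions of $\X$ into $t$ nonempty parts, of the largest conductance of a part.
\end{definition}

\begin{assumption}[Recoverable labels]\label{ass:labels}
Some $g:\X\to[r]$ satisfies $\Pr[g(x)\ne y(\bar x)]\le\alpha$, where $x$ is a random augmentation of a random $\bar x$.
\end{assumption}

\begin{assumption}[Realizability]\label{ass:real}
The hypothesis class $\mathcal F$ of functions $\X\to\R^k$ contains a global minimizer of $\Loss$.
\end{assumption}

\begin{theorem}[Main theorem; \citealp{haochen2021}]\label{thm:main}
Suppose Assumptions~\ref{ass:labels} and~\ref{ass:real} hold, and let $f^*$ minimize $\Loss$ over $\mathcal F$. For every integer $2\le t\le\min\{k,N\}$ with $\rho_t>0$,
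\[
\Err(f^*)\le c_0\left(\frac{k+1}{k+1-t}\right)^4\frac{\alpha\log(k+1)}{\rho_t^2},
\]
where $c_0$ is a universal constant. In particular, $\Err(f^*)=O(\alpha\log k/\rho_t^2)$ whenever $t\le(k+1)/2$.
\end{theorem}

This contains both claims of Theorem~3.8 of \citet{haochen2021}. The choice $t=\lfloor k/2\rfloor$ gives the bound $O(\alpha\log k/\rho_{\lfloor k/2\rfloor}^2)$. Their hypothesis $k\ge2r$ ensures $t\ge2$ unless $r=1$, when the error is zero. If $\rho_{m+1}\ge\rho$ and $k>2m$, the choice $t=m+1$ gives $O(\alpha\log k/\rho^2)$. As in their appendix, $t$ may also be any constant fraction of $k$.

\section{Analysis framework and proof sketch}\label{sec:framework}

Theorem~\ref{thm:main} follows from two statements, both proved in full in Appendix~\ref{app:proofs}.

\begin{theorem}[From the spectrum to the linear probe]\label{thm:probe}
Suppose Assumption~\ref{ass:labels} holds and $\lambda_{k+1}>0$. Then every global minimizer $f:\X\to\R^k$ of $\Loss$ has $\Err(f)\le10\alpha/\lambda_{k+1}$.
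\end{theorem}

\begin{theorem}[Higher-order Cheeger inequality for partitions]\label{thm:cheeger}
For all integers $2\le t<n\le N$,
\[
\rho_t\le180\left(\frac{n}{n-t}\right)^2\sqrt{\lambda_n\log n}.
\]
\end{theorem}

We sketch the second for $t=n/2$. Embed $\X$ in $\R^n$ by the first $n$ eigenfunctions, and give each point a mass equal to its probability times its squared norm. The total mass is $n$. Partition the points at random according to their directions, and mark each cell that contains a set of conductance well below $\rho_t$.

The definition of $\rho_t$ allows little more than $t$ marked cells. By \eqref{eq:intro}, averaged over negative pairs, the squared masses of all cells sum to at most about $n$. So the marked cells hold mass at most about $\sqrt{tn}=n/\sqrt2$, and the unmarked cells hold mass $\Omega(n)$. Every level set of the squared norm inside an unmarked cell expands, so these level sets have total boundary $\Omega(\rho_tn)$. Averaging over positive pairs shows that this boundary is $O(n\sqrt{\lambda_n\log n})$. Comparing the two gives the inequality.

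\section{Conclusion}

We have proved the population guarantee for spectral contrastive learning without importing a graph partitioning theorem. The main step needs one estimate for positive pairs and one for negative pairs, and both come from the same exact formula. We have not revisited the finite-sample results of \citet{haochen2021}, although Theorem~\ref{thm:cheeger} supplies the Cheeger inequality that they use as well. It would be interesting to know whether a similar count can shorten the proof of the sharp inequality of \citet{li2026}.

\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:framework}}\label{app:proofs}

We first deduce the main theorem, and then prove its two ingredients.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{ass:real}, $f^*$ is a global minimizer. If $k<N$, Theorem~\ref{thm:cheeger} with $n=k+1$ gives
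\[
\lambda_{k+1}\ge\left(\frac{k+1-t}{k+1}\right)^4\frac{\rho_t^2}{180^2\log(k+1)}>0 .
\]
If $k\ge N$, the same holds because $\lambda_{k+1}=1$ and $\rho_t\le1$. Now apply Theorem~\ref{thm:probe}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:probe}}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
Let $\lambda=\lambda_{k+1}$, let $F$ be the matrix of $f$, and let $K=FF^\top$. Expanding the square gives
\[
\norm{\nA-FF^\top}_F^2=\norm{\nA}_F^2+\Loss(f).
\]
The gradient in $F$ vanishes at a minimizer, so $\nA F=KF$. Hence the column space of $F$ is invariant under $\nA$, and $K$ equals $\nA$ on this space and zero on its orthogonal complement. So $K=\sum_{i\in J}(1-\lambda_i)v_iv_i^\top$ for some orthonormal basis with $Lv_i=\lambda_iv_i$ and some set $J$ of at most $k$ indices.

The squared distance above is then $\sum_{i\notin J}(1-\lambda_i)^2$, and every set of at most $k$ indices is feasible because $\nA\succeq0$. Thus $J$ contains every $i$ with $\lambda_i<\lambda$: otherwise we could improve $J$ by adding $i$, or by exchanging an index larger than $k$ for $i$. The eigenvalue of $(I-K)^2$ on $v_i$ is $\lambda_i^2$ for $i\in J$ and $1$ for $i\notin J$. In both cases it is at most $\lambda_i/\lambda$, so $(I-K)^2\preceq L/\lambda$.

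Let $Y$ be the matrix of the one-hot function $x\mapsto e_{g(x)}\in\R^r$, and choose the head $B=F^\top Y$. By \eqref{eq:dirichlet},
\[
\E\norm{e_{g(x)}-B^\top f(x)}^2=\norm{(I-K)Y}_F^2\le\frac{\Tr(Y^\top LY)}{\lambda}=\frac{\Pr[g(x)\ne g(x^+)]}{\lambda}\le\frac{2\alpha}{\lambda}.
\]
The last step holds because $g(x)\ne g(x^+)$ forces one of the two to differ from $y(\bar x)$.

If $s\in\R^r$ has $s_j\ge s_i$ for some $j\ne i$, then $\norm{e_i-s}^2\ge(1-s_i)^2+s_j^2\ge\frac12$. Hence $g_{f,B}(x)$ differs from $g(x)$ with probability at most $4\alpha/\lambda$, and from $y(\bar x)$ with probability at most $4\alpha/\lambda+\alpha\le5\alpha/\lambda$. A datapoint $\bar x$ is mislabeled only if its augmentations are mislabeled with probability at least $\frac12$. Markov's inequality gives $\Err(f)\le10\alpha/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cheeger}}\label{app:cheeger}

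The first lemma constructs the random partition. We write $x\sim x'$ when $x$ and $x'$ share a cell.

\begin{lemma}[Gaussian correlated sampling]\label{lem:hash}
For any unit vectors $(u_x)_{x\in\X}$ in $\R^n$ and any $\beta>0$, there is a random partition of $\X$ such that, for all $x,x'$,
\[
\Pr[x\not\sim x']\le2\beta\norm{u_x-u_{x'}}
\qquad\text{and}\qquad
\Pr[x\sim x']\le(u_x^\top u_{x'})^2+e^{-\beta^2/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $R_x\subset\R^n\times(0,\infty)$ be the region under the density of $\mathcal N(2\beta u_x,I)$. It has volume one. Draw an infinite sequence of independent uniform points from $\bigcup_xR_x$. Assign each $x$ to the first point that lands in $R_x$, and let the elements assigned to the same point form a cell.

Fix $x,x'$, and put $d=\norm{u_x-u_{x'}}$ and $c=u_x^\top u_{x'}$. We have $x\sim x'$ exactly when the first point in $R_x\cup R_{x'}$ lies in $R_x\cap R_{x'}$. The two means are $2\beta d$ apart, and on each side of their bisecting hyperplane the smaller density is the one centered on the other side. So, with $\xi\sim\mathcal N(0,1)$,
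\[
\Pr[x\sim x']=\frac{q}{2-q},\qquad\text{where}\quad q=\operatorname{vol}(R_x\cap R_{x'})=\Pr\big[|\xi|\ge\beta d\big].
\]
The density of $|\xi|$ is at most one, so $\Pr[x\not\sim x']\le2(1-q)\le2\beta d$. Next, the Gaussian tail bound, the inequality $d^2=2-2c\ge1-c^2$, and convexity of the exponential give
\[
\Pr[x\sim x']\le q\le e^{-\beta^2d^2/2}\le e^{-(1-c^2)\beta^2/2}\le c^2+(1-c^2)e^{-\beta^2/2}.\qedhere
\]
\end{proof}

The second lemma is the only place where the definition of $\rho_t$ is used.

\begin{lemma}[Few disjoint sparse sets]\label{lem:few}
Let $0<\theta\le1$, and call a set $S$ \emph{sparse} if $\partial(S)<\theta\rho_t\,w(S)$. Every family of disjoint sparse sets has fewer than $(1+\theta)t$ members.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Suppose not. Let $S_1,\dots,S_{t-1}$ be the members of smallest weight, and let $U$ be their union. The complement $U^c$ contains at least $\theta t$ other members, each at least as heavy as every $S_i$. So $w(U^c)\ge\theta w(U)$, and
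\[
\partial(U^c)=\partial(U)\le\sum_{i<t}\partial(S_i)<\theta\rho_t\,w(U)\le\rho_t\,w(U^c).
\]
Then $S_1,\dots,S_{t-1},U^c$ is a partition into $t$ nonempty parts, all of conductance less than $\rho_t$. This is a contradiction.
\end{proof}

We now carry out the count.

\begin{proof}[Proof of Theorem~\ref{thm:cheeger}]
Let $V\in\R^{N\times n}$ have as columns orthonormal eigenvectors of $L$ for $\lambda_1,\dots,\lambda_n$, the first being $(\sqrt{w_x})_x$. Then $V$ is the matrix of a map $x\mapsto z_x\in\R^n$ whose first coordinate is $1$. Write $z_x=a_xu_x$ with $a_x>0$ and $\norm{u_x}=1$, and define the mass $\mu(S)=\sum_{x\in S}w_xa_x^2$. From $\norm{V}_F^2=\norm{VV^\top}_F^2=n$ and \eqref{eq:dirichlet},
\begin{equation}\label{eq:moments}
\mu(\X)=n,\qquad
\sum_{x,x'}w_xw_{x'}(z_x^\top z_{x'})^2=n,\qquad
\sum_{x,x'}w_{xx'}\norm{z_x-z_{x'}}^2\le2n\lambda_n .
\end{equation}

Define $\theta$ by $t=(1-3\theta)n$. Since $n\ge3$, we have $\theta\ge1/(3n)\ge n^{-2}$. Draw the partition of Lemma~\ref{lem:hash} with $\beta=\sqrt{6\log n}$, so that $e^{-\beta^2/2}=n^{-3}\le\theta/n$. All expectations below are over this partition. Mark each cell that contains a sparse set, and let $M$ be the union of the marked cells.

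\medskip
\noindent\textbf{Step 1: the marked cells miss some of the mass.}
Summing over all cells $C$, Lemma~\ref{lem:hash} and \eqref{eq:moments} give
\begin{equation}\label{eq:second}
\E\sum_C\mu(C)^2=\sum_{x,x'}w_xw_{x'}a_x^2a_{x'}^2\Pr[x\sim x']\le n+\frac{\theta}{n}\cdot n^2=(1+\theta)n .
\end{equation}
By Lemma~\ref{lem:few}, fewer than $(1+\theta)t$ cells are marked in every outcome. So Cauchy--Schwarz gives
\begin{equation}\label{eq:marked}
\E\,\mu(M)\le\sqrt{(1+\theta)t}\,\sqrt{(1+\theta)n}=(1+\theta)\sqrt{1-3\theta}\;n\le(1-\theta/2)\,n,
\end{equation}
where we used $\sqrt{1-3\theta}\le1-3\theta/2$. That is, $\E\,\mu(M^c)\ge\theta n/2$.

\medskip
\noindent\textbf{Step 2: the unmarked cells expand.}
For a cell $C$ and $\tau>0$, let $C_\tau=\{x\in C:a_x^2>\tau\}$. Then $\int_0^\infty w(C_\tau)\,d\tau=\mu(C)$. If $C$ is unmarked, then $\partial(C_\tau)\ge\theta\rho_t\,w(C_\tau)$ for every $\tau$. Therefore
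\begin{equation}\label{eq:coarea}
\theta\rho_t\,\mu(M^c)\le\sum_C\int_0^\infty\partial(C_\tau)\,d\tau
=\sum_{x,x'}w_{xx'}\Big[(a_x^2-a_{x'}^2)_++\min(a_x,a_{x'})^2\,\mathbf 1\{x\not\sim x'\}\Big].
\end{equation}
The equality holds because, for the cell $C$ of $x$, we have $x\in C_\tau$ and $x'\notin C_\tau$ exactly when $\tau<a_x^2$ and either $\tau\ge a_{x'}^2$ or $x\not\sim x'$.

The identity
\[
\norm{z_x-z_{x'}}^2=(a_x-a_{x'})^2+a_xa_{x'}\norm{u_x-u_{x'}}^2
\]
shows that $|a_x-a_{x'}|$ and $\min(a_x,a_{x'})\norm{u_x-u_{x'}}$ are both at most $\norm{z_x-z_{x'}}$. So the first term in the bracket of \eqref{eq:coarea} is at most $2a_x\norm{z_x-z_{x'}}$. By Lemma~\ref{lem:hash}, the second has expectation at most $2\beta a_x\norm{z_x-z_{x'}}$. Take expectations in \eqref{eq:coarea}, and apply Step~1 on the left and Cauchy--Schwarz with \eqref{eq:moments} on the right:
\[
\frac{\theta^2\rho_t\,n}{2}\le2(1+\beta)\sum_{x,x'}w_{xx'}\,a_x\norm{z_x-z_{x'}}\le2(1+\beta)\sqrt{n}\,\sqrt{2n\lambda_n}.
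\]
Since $1+\beta\le3.5\sqrt{\log n}$, we get $\rho_t\le20\,\theta^{-2}\sqrt{\lambda_n\log n}$. Substituting $\theta=(n-t)/(3n)$ completes the proof.
\end{proof}

\end{document}
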